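# Completing monotone transformations of low-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of an $n\times n$ matrix obtained by applying an unknown nondecreasing link function to each entry of an unknown matrix of rank $r$. Such a matrix can have full rank. From $s$ noisy observations per row, exhaustive search attains mean squared error of order $r/s$, up to a logarithm. Known efficient methods either need a Lipschitz link or converge at a rate whose exponent vanishes as $r$ grows.

We prove three results. First, for an arbitrary monotone link and an arbitrary latent matrix, mean absolute error $(r+\log s)^{O(1)}/\sqrt s$ is attainable in time polynomial in $n$, for fixed $r,s$ and large $n$. No smoothness, margin or incoherence is assumed, and the exponent $1/2$ is minimax optimal. The number of observations per row needed for error $\varepsilon$ thus falls from $(1/\varepsilon)^{O(r)}$ to $\mathrm{poly}(r,\log(1/\varepsilon))/\varepsilon^2$, even for matrices of low sign-rank. Second, for Lipschitz links, mean squared error $O(\sqrt{r/s})$ is attainable in time polynomial in all parameters. Third, low-degree polynomial estimators cannot improve the exponent $1/2$ in mean squared error in either setting. For general links this gap between computation and statistics appears already at rank two.

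## 1 Introduction and background

Matrix completion is the task of predicting all entries of a large matrix from a small random sample of them. When the matrix has low rank, convex and spectral methods solve this task with nearly the fewest possible observations (Candès and Recht, 2009; Keshavan et al., 2010). Ratings, affinities and neural responses, however, are often recorded on a scale that preserves only the order of the underlying scores. An unknown change of scale usually destroys low rank.

Ganti, Balzano and Willett (2015) formalized this as *monotonic matrix completion*: estimate $M=g(Z)$, where $Z$ has rank $r$ and the unknown monotone link $g$ acts entrywise. They take $g$ to be Lipschitz. Their guarantee covers one iteration of their algorithm and needs further spectral assumptions. The case of a known smooth link is one-bit matrix completion (Davenport et al., 2014; Cai and Zhou, 2013). A step link gives the matrices of low sign-rank, for which Srebro, Alon and Jaakkola (2004) showed that about $rn\log n$ observations suffice statistically. Lee et al. (2021) treat nonsmooth links through nonconvex rank-constrained problems, and Lienkaemper (2023) studies the smallest rank compatible with a given ordering of entries.

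Two routes lead to efficient estimators. The first approximates $M$ by a block-constant or low-rank matrix, as in singular value thresholding (Chatterjee, 2015; Xu, 2018). Accuracy $\varepsilon$ then calls for rank $(1/\varepsilon)^{\Theta(r)}$ and as many observations per row, so the rate is $s^{-\Theta(1/r)}$. The second treats the problem as a single-index model over a norm ball (Kalai and Sastry, 2009; Kakade et al., 2011; Gollakota et al., 2023). It needs a Lipschitz link or a margin, and low rank does not supply a usable margin (Buhrman et al., 2007; Sherstov, 2008). To our knowledge, it has remained open whether monotonicity alone permits efficient completion with $\mathrm{poly}(r/\varepsilon)$ observations per row, and what the best efficient rate is, even for Lipschitz links.

### 1.1 Overview and contributions of this paper

Theorem 3 answers the first question positively, with the optimal power of $\varepsilon$. Its algorithm repeatedly splits classes of rows and of columns, and then predicts by block averages. Its running time is a fixed polynomial in $n$, multiplied by a factor that depends on $r$ and $\varepsilon$.

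The analysis rests on two lemmas. Lemma 1 shows that, for any partitions, the error of block averaging is detected by a single split of the rows and a single split of the columns. Its proof applies the transform of Forster (2002) within each class and repeatedly removes the vectors of smallest norm. Related normalizations appear in halfspace learning (Blum et al., 1998; Diakonikolas et al., 2021), where the feature vectors are observed. Here the vectors on both sides are latent, and the transforms occur only in the proof. Lemma 2 shows that $\mathrm{poly}(r,\log(1/\varepsilon))$ splits suffice. The energy increment argument of Frieze and Kannan (1999) would allow $\mathrm{poly}(1/\varepsilon)$ splits and lose the optimal exponent.

Theorem 4 gives a fully polynomial algorithm for Lipschitz links. It is assembled from existing tools: the Isotron inequality of Kalai and Sastry (2009), defensive forecasting (Vovk et al., 2005), calibration against thresholds (Okoroafor et al., 2025), and online matrix prediction (Hazan et al., 2012) with the log-determinant regularizer of Christiano (2014). Theorem 6 gives matching low-degree lower bounds, using the cumulant method of Schramm and Wein (2022). Its closest predecessors are the bounds for blockmodels of Luo and Gao (2024) and Sohn and Wein (2025). Proofs are in Appendix A.

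### 1.2 Notation

Write $[n]=\{1,\dots,n\}$. For $n\times n$ matrices, $\circ$ is the entrywise product and
$$\langle A,B\rangle=\frac1{n^2}\sum_{i,j}A_{ij}B_{ij},\qquad \|A\|_1=\frac1{n^2}\sum_{i,j}|A_{ij}|,\qquad \|A\|_2^2=\langle A,A\rangle .$$
Let $\mathcal P$ and $\mathcal Q$ be partitions of the rows and the columns. Their *blocks* are the sets $A\times B$ with $A\in\mathcal P$ and $B\in\mathcal Q$. The matrix $M_{\mathcal P\mathcal Q}$ replaces each entry of $M$ by the average over its block. Absolute positive constants are denoted by $C$ and $c$ and may change between occurrences. Logarithms are natural.

## 2 Completion procedures

The data are triples $(I_t,J_t,Y_t)$, $t\le N$, where $Y_t\in[-1,1]$ is a noisy reading of entry $(I_t,J_t)$. For a batch of $N_0$ triples, put $\widehat Y=(n^2/N_0)\sum_tY_te_{I_t}e_{J_t}^{\mathsf T}$.

Alon and Naor (2006) give a deterministic polynomial-time algorithm which, given a matrix $W$, returns $\varphi,\psi\in\{\pm1\}^n$ such that $\varphi^{\mathsf T}W\psi$ is at least $c_0$ times its maximum over sign vectors. Here $c_0\in(0,1)$ is an absolute constant.

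**Algorithm 1 (Iterated refinement).** The parameters are a number of rounds $T_*$ and a batch size $N_0$.

1. Set $\mathcal P_0=\mathcal Q_0=\{[n]\}$.
2. For $k=0,\dots,T_*-1$:
   - Form $\widehat R=\widehat Y-\widehat Y_{\mathcal P_k\mathcal Q_k}$ from a fresh batch.
   - For each sign matrix $\Sigma$ that is constant on blocks, apply the Alon–Naor algorithm to $\Sigma\circ\widehat R$. Let $(\varphi_k,\psi_k)$ be the output of largest value.
   - Split every row class by $\varphi_k$ and every column class by $\psi_k$, giving $\mathcal P_{k+1},\mathcal Q_{k+1}$.
3. From a last batch, return the block averages of $\widehat Y$, clipped to $[-1,1]$.

The second procedure learns the latent matrix and the inverse link together. Let $\mathcal K$ be the set of positive semidefinite $2n\times2n$ matrices with diagonal entries at most one. Divide $[-1,1]$ into $N$ equal intervals. For $\beta\ge1$, let $\mathcal F$ consist of the two constants $\pm3\beta$ and of $N$ ramps. Each ramp equals $-3\beta$ to the left of one interval, equals $3\beta$ to its right, and is linear on it.

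**Algorithm 2 (Online calibration).** For $t=1,\dots,N$:

1. Choose $X_t\in\mathcal K$ by follow-the-regularized-leader with regularizer $-\log\det(\mathrm{Id}+X)$. Choose $f_t\in\mathrm{conv}(\mathcal F)$ by exponential weights. Put $W_t(i,j)=\beta\sqrt r\,(X_t)_{i,n+j}$.
2. Let $P_t(i,j)$ be a solution $y\in[-1,1]$ of $f_t(y)=W_t(i,j)$. If there is none, use $1$ when $W_t(i,j)>f_t(1)$ and $-1$ otherwise.
3. With $y_t=P_t(I_t,J_t)$, give the two learners the linear gains
$$X\mapsto (Y_t-y_t)\beta\sqrt r\,X_{I_t,n+J_t},\qquad f\mapsto-(Y_t-y_t)f(y_t).$$

Return $N^{-1}\sum_tP_t$.

## 3 Matrix-valued data with latent monotone structure

**Definition (Monotone low-rank model).** The class $\mathcal M(r)$ consists of all $M\in[-1,1]^{n\times n}$ such that $M_{ij}=g(Z_{ij})$ for a nondecreasing $g:\mathbb R\to\mathbb R$ and a matrix $Z$ of rank at most $r$. For $\beta\ge1$, the subclass $\mathcal M_{\rm Lip}(r,\beta)$ also requires that $g$ be $1$-Lipschitz and that $\max|Z_{ij}|\le\beta$. The observations are i.i.d., with
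$$Y_t\in[-1,1],\qquad \mathbb E[Y_t\mid I_t,J_t]=M_{I_tJ_t}.$$
Positions are uniform on $[n]^2$ unless stated otherwise. We write $s=N/n$.

Membership in $\mathcal M(r)$ depends only on the ordering of the entries. The class contains every sign matrix of sign-rank at most $r$. It also contains every $[-1,1]$-valued nonincreasing function of the distances between points of $\mathbb R^{r-2}$, because squared distances form a matrix of rank at most $r$.

## 4 Main results

### 4.1 Bounding the residual of block averaging

For a matrix $R$, define
$$\|R\|_{\mathcal P\mathcal Q}=\max_{\varphi,\psi\in[-1,1]^n}\ \sum_{A\in\mathcal P,\,B\in\mathcal Q}\Big|\frac1{n^2}\sum_{i\in A,\,j\in B}R_{ij}\varphi_i\psi_j\Big| .\tag{1}$$
By convexity in each argument, the maximum is attained at sign vectors. It therefore equals the maximum of $\langle\Sigma\circ R,\varphi\psi^{\mathsf T}\rangle$ over sign vectors and block-constant sign matrices $\Sigma$. Clearly $\|R\|_{\mathcal P\mathcal Q}\le\|R\|_1$. The first lemma nearly reverses this inequality.

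**Lemma 1 (One split detects the residual).** *Let $M\in\mathcal M(r)$, $d=r+1$ and $0<\delta\le1/2$. For any partitions $\mathcal P,\mathcal Q$, the residual $R=M-M_{\mathcal P\mathcal Q}$ satisfies*
$$\|R\|_1\le\Lambda\|R\|_{\mathcal P\mathcal Q}+4\delta+\frac{16d^2(|\mathcal P|+|\mathcal Q|)}n,\qquad \Lambda=1500\,d^7\log^2(1/\delta).$$

Next, take any finite sequence of sign vectors $\varphi_k,\psi_k$ and generate $\mathcal P_k,\mathcal Q_k$ as in Algorithm 1. Put $R_k=M-M_{\mathcal P_k\mathcal Q_k}$. Let $\eta_k$ be the sum in (1) for $R_k,\mathcal P_k,\mathcal Q_k$, evaluated at $(\varphi_k,\psi_k)$.

**Lemma 2 (Few splits are informative).** *Let $M\in\mathcal M(r)$ and $0<\delta\le1/2$. There is $H=H(r,\delta)\le Cr\log(1/\delta)$ such that, for all $k_0\ge0$ and $T\ge H$,*
$$\sum_{k=k_0}^{k_0+T-1}\eta_k\le2\sqrt{TH}\,\log(2e/\delta)\,\|R_{k_0}\|_1+26T\delta .$$

### 4.2 Arbitrary monotone links

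**Theorem 3 (Completion without smoothness).** *There is an absolute constant $C$ with the following property. Let $r\ge1$, $0<\varepsilon<1$ and $L=(r+\log(e/\varepsilon))^C$. Suppose $n\ge2^L$ and*
$$N\ge Ln/\varepsilon^2 .$$
*Then Algorithm 1, with suitable $T_*$ and $N_0$, runs in time $2^{2^L}\mathrm{poly}(n,N)$ and satisfies $\mathbb E\|\widehat M-M\|_1\le\varepsilon$ for every $M\in\mathcal M(r)$.*

For fixed $r$ and $s\ge2$, and all large $n$, the mean absolute error is thus at most $(r+\log s)^{C}/\sqrt s$. The mean squared error is at most twice as large.

### 4.3 Lipschitz links

**Theorem 4 (Fully polynomial completion).** *Let $M\in\mathcal M_{\rm Lip}(r,\beta)$, and let the positions have any distribution $\Pi$ on $[n]^2$. With standard step sizes, Algorithm 2 runs in polynomial time and satisfies*
$$\mathbb E\sum_{i,j}\Pi_{ij}(\widehat M_{ij}-M_{ij})^2\le C\beta\sqrt{\frac{rn+\log N}{N}} .$$

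For $N\le n^2$, the bound is $C\beta\sqrt{r/s}$.

**Remark (Heavy-tailed responses).** Unbounded responses can be replaced by ranks, as Cape, Yu and Liao (2024) do for blockmodels. Suppose the law of a real response $X$ is stochastically nondecreasing in $Z_{IJ}$. Pair it with an independent observation $X'$ and set $Y=\operatorname{sign}(X-X')$. Then $M_{ij}=\mathbb E[Y\mid I=i,J=j]$ is the centered expected rank of entry $(i,j)$. It is nondecreasing in $Z_{ij}$, so Theorem 3 applies with no moment condition.

Now suppose $X=h(Z_{IJ}+\xi)$, where $h$ is any strictly increasing function and the independent noise $\xi$ has density at most $b$. The link $z\mapsto\mathbb E\operatorname{sign}(z+\xi-Z_{I'J'}-\xi')$ is then $2b$-Lipschitz, so Theorem 4 applies with $\beta=\max\{1,2b\max|Z_{ij}|\}$.

### 4.4 Statistical and computational limits

The following benchmarks come from standard arguments.

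**Proposition 5 (Unrestricted estimators).** *Let $2\le s\le n$ and $r\le s$.*

1. *Every estimator has $\mathbb E\|\widehat M-M\|_1\ge c\sqrt{r/s}$ for some $M\in\mathcal M_{\rm Lip}(r,1)$, with responses in $\{\pm1\}$.*
2. *Some estimator has $\mathbb E\|\widehat M-M\|_2^2\le Cr\log(n)/s$ for all $M\in\mathcal M(r)$. If $n\ge s^{Cr}$, then $\log n$ may be replaced by $\log s$.*

Part 1 shows that the exponent of Theorem 3 is optimal in absolute error. In squared error, part 2 improves quadratically on both algorithms.

Say that an estimator has *degree* $D$ if each of its entries is a polynomial of degree at most $D$ in $Y_1,\dots,Y_N$. The coefficients may depend arbitrarily on the observed positions. Polylogarithmic degree is a standard proxy for polynomial time (Schramm and Wein, 2022).

**Theorem 6 (Low-degree lower bound).** *Let $2\le r\le s$ and $16r^2s(D+1)^6\le n$, and let the responses lie in $\{\pm1\}$. Every estimator of degree $D$ satisfies*
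$$\sup_{M\in\mathcal M(r)}\mathbb E\|\widehat M-M\|_2^2\ge\frac1{32}\sqrt{\frac rs}.$$
*If also $r\ge C\log s$, then*
$$\sup_{M\in\mathcal M_{\rm Lip}(r,1)}\mathbb E\|\widehat M-M\|_2^2\ge c\sqrt{\frac r{s\log s}} .$$

For fixed $r$ and $s$, the first bound holds up to degree of order $n^{1/6}$ and has the exponent of Theorem 3. The second matches Theorem 4 in both $r$ and $s$, up to a factor $\sqrt{\log s}$.

## 5 Discussion

### 5.1 Running time

Theorem 3 concerns the regime of a bounded number of observations per row, which is also the regime of sparse blockmodels. The factor $2^{2^L}$ comes from enumerating the sign matrices $\Sigma$, and it makes Algorithm 1 impractical. We do not know whether arbitrary links can be handled in time polynomial in $r$ and $1/\varepsilon$ as well. Theorem 6 indicates that the computational obstacle persists when $r$ and $s$ are constants.

### 5.2 Dependence on the rank

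The power of $r$ in Theorem 3 is large and has not been optimized. For Lipschitz links, the lower bound requires $r\ge C\log s$, and faster efficient rates may exist below that rank.

### 5.3 Scope of the lower bound

Theorem 6 is unconditional for polynomial estimators. For general polynomial-time algorithms it is evidence of hardness, not a proof. Its hard instances are noisy and their links are flat on an interval. It does not address noiseless data or links whose slope is bounded below.

## 6 Conclusion

Monotonicity alone suffices to complete a transformed rank-$r$ matrix, in time polynomial in $n$ for fixed $r$ and $\varepsilon$, from $\mathrm{poly}(r,\log(1/\varepsilon))/\varepsilon^2$ observations per row. The power of $\varepsilon$ is optimal among all estimators in absolute error, and among low-degree estimators in squared error. A fully polynomial algorithm for discontinuous links is the main remaining question.

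## Appendix A

### A.1 Tools

We use three published results.

**(F)** (Forster, 2002.) Let $S$ be a finite family of at least $d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent. There is an invertible $F$ such that the unit vectors $a_x=Fx/|Fx|$ satisfy $|S|^{-1}\sum_{x\in S}a_xa_x^{\mathsf T}=\mathrm{Id}/d$.

**(H)** (Haussler, 1995.) Under any probability measure, a class of $[-1,1]$-valued functions of pseudo-dimension at most $r$ has an $L^1$ cover of radius $\delta$ and size at most $e(r+1)(4e/\delta)^r$.

**(J)** (Linial et al., 2007.) If $Z$ has rank at most $r$ and entries in $[-\beta,\beta]$, then $Z_{ij}=u_i^{\mathsf T}v_j$ for vectors with $|u_i|^2,|v_j|^2\le\beta\sqrt r$.

**Lemma 7 (Fine partitions).** *For $M\in\mathcal M(r)$ and $0<\delta\le1/2$, there are partitions $\mathcal P^*,\mathcal Q^*$ with at most $K=e(r+1)(4e/\delta)^r$ classes each such that $\|M-M_{\mathcal P^*\mathcal Q^*}\|_1\le4\delta$.*

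*Proof.* The rows of $Z$ lie in a vector space of dimension at most $r$. Composition with a fixed nondecreasing function does not increase pseudo-dimension, so (H) applies to the rows of $M$. Group the rows by their nearest element of the cover. Averaging within groups changes $M$ by at most $2\delta$ in $\|\cdot\|_1$. The same holds for columns. Since averaging is a contraction in $\|\cdot\|_1$, the two errors add. ∎

### A.2 Proofs: detecting the residual

*Proof of Lemma 1.* Write $Z_{ij}=u_i^{\mathsf T}v_j$ with $u_i,v_j\in\mathbb R^r$. The only property of the link that we use is
$$M_{ij}<M_{i'j'}\ \Longrightarrow\ Z_{ij}<Z_{i'j'} .\tag{2}$$
This survives small perturbations of the $u_i$ and $v_j$. We may therefore assume that any $d$ of the vectors $x_i=(u_i,1)$ are linearly independent, and likewise for $y_j=(v_j,1)$.

**Step 1: layers.** Fix a row class $A$ and put $S_0=A$. As long as $|S_k|\ge\max\{\delta|A|,8d^2\}$, apply (F) to $\{x_i:i\in S_k\}$ and write
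$$F_kx_i=\omega_i^{(k)}a_i^{(k)},\qquad \omega_i^{(k)}>0,\quad|a_i^{(k)}|=1 .$$
Let the layer $V_k$ consist of the $\lfloor|S_k|/(8d^2)\rfloor$ indices of $S_k$ with smallest $\omega_i^{(k)}$, and put $S_{k+1}=S_k\setminus V_k$.

Each step removes at least a fraction $1/(16d^2)$ of $S_k$. Hence $A$ has at most $17d^2\log(1/\delta)$ layers. Over all classes, the rows in no layer form a fraction at most $\delta+8d^2|\mathcal P|/n$. Treat each column class in the same way, obtaining $S_l',V_l',F_l'$, weights $\omega_j'^{(l)}$ and unit vectors $b_j^{(l)}$. Since $|R_{ij}|\le2$, entries whose row or column lies in no layer contribute at most
$$4\delta+16d^2(|\mathcal P|+|\mathcal Q|)/n\tag{3}$$
to $\|R\|_1$.

**Step 2: a test matrix with the sign of $R$.** Fix a block $A\times B$ and layers $k,l$, and drop the layer indices. On this block $R$ differs from $M$ by a constant. By (2), there is $\tau$ such that $R_{ij}(Z_{ij}-\tau)\ge0$ throughout the block. Write
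$$F^{-\mathsf T}\operatorname{diag}(\mathrm{Id}_r,-\tau)\,F'^{-1}=\sigma\Gamma,$$
where $\sigma>0$ and $\Gamma$ has Frobenius norm one. On $S\times S'$,
$$Z_{ij}-\tau=\sigma\,\omega_i\omega_j'\,\Theta_{ij},\qquad \Theta_{ij}=a_i^{\mathsf T}\Gamma b_j\in[-1,1].\tag{4}$$
In particular $R_{ij}\Theta_{ij}=|R_{ij}||\Theta_{ij}|$ there.

By (F), the average of $\Theta_{ij}^2$ over $S\times S'$ is $1/d^2$. So the set
$$G=\{(i,j)\in S\times S':|\Theta_{ij}|\ge1/(2d)\}$$
occupies at least a fraction $3/(4d^2)$ of $S\times S'$. Moreover,
$$\sum_G|R_{ij}|\le2d\sum_{S\times S'}R_{ij}\Theta_{ij}.\tag{5}$$

**Step 3: comparison with the lowest layers.** Pairs with $i\in V$ or $j\in V'$ occupy at most a fraction $1/(4d^2)$ of $S\times S'$. Hence there is a set $G_0\subset G\cap((S\setminus V)\times(S'\setminus V'))$ on which $\Theta$ has one sign and for which
$$|G_0|\ge|S||S'|/(4d^2)\ge|V||V'| .$$
Suppose this sign is positive. The negative case is symmetric, with negative parts in place of positive parts.

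Let $\rho=\max_V\omega_i$ and $\rho'=\max_{V'}\omega_j'$. By (4) and the choice of the layers,
$$Z_{ij}-\tau\ge\frac{\sigma\rho\rho'}{2d}\ \text{ on }G_0,\qquad Z_{ij}-\tau<\frac{\sigma\rho\rho'}{2d}\ \text{ on }(V\times V')\setminus G .$$
By (2), every value of $R$ on $(V\times V')\setminus G$ is at most every value of $R$ on $G_0$, and the latter values are nonnegative. Since $G_0$ is disjoint from $V\times V'$,
$$\sum_{V\times V'}(R_{ij})_+\le\sum_{G_0}|R_{ij}|+\sum_{G\cap(V\times V')}|R_{ij}|\le\sum_G|R_{ij}| .$$
Now use $|R|=2R_+-R$, inequality (5) and $|\Gamma_{pq}|\le1$. This gives
$$\sum_{V\times V'}|R_{ij}|\le4d\sum_{p,q=1}^d\Big|\sum_{S\times S'}R_{ij}a_{ip}b_{jq}\Big|+\Big|\sum_{V\times V'}R_{ij}\Big| .\tag{6}$$

**Step 4: summation over blocks.** The quantities $\tau$ and $\Gamma$ depend on both $A$ and $B$, but they do not appear in (6). The objects $S_k,V_k,a_i^{(k)}$ depend only on $A$, and their column counterparts only on $B$.

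Fix $k,l,p,q$. Set $\varphi_i=a_{ip}^{(k)}$ if the class of $i$ has a layer $k$ and $i\in S_k$, and set $\varphi_i=0$ otherwise. Define $\psi$ likewise. This single pair is admissible in (1) and serves all blocks at once. The same is true of the indicator vectors of the layers. Summing (6) over all blocks and dividing by $n^2$ therefore gives at most $(4d^3+1)\|R\|_{\mathcal P\mathcal Q}$. Summing over the at most $289d^4\log^2(1/\delta)$ pairs $(k,l)$ and adding (3) proves the lemma. ∎

### A.3 Proofs: iterated refinement

*Proof of Lemma 2.* Take $\mathcal P^*,\mathcal Q^*,K$ from Lemma 7, and put $M^*=M_{\mathcal P^*\mathcal Q^*}$ and $H=12\log(K/\delta)$. In this proof, probability refers to an independent uniform row $I$ and column $J$. Vectors and matrices are viewed as random variables, and partitions as $\sigma$-fields. Define
$$\varphi_k^0=\mathbb E[\varphi_k\mid\mathcal P_k],\qquad\bar\varphi_k=\mathbb E[\varphi_k\mid\mathcal P_k,\mathcal P^*],\qquad\Delta_k=\bar\varphi_k-\varphi_k^0,$$
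and define $\psi_k^0,\bar\psi_k,\Delta_k'$ in the same way for columns.

**Step 1: one split.** We have $\eta_k=\mathbb E[\Sigma R_k\varphi_k\psi_k]$ for a block-constant sign matrix $\Sigma$. Conditionally on $\mathcal P_k,\mathcal P^*,\mathcal Q_k,\mathcal Q^*$, the variable $\varphi_k\psi_k-\bar\varphi_k\bar\psi_k$ has mean zero and $\Sigma(M^*-M_{\mathcal P_k\mathcal Q_k})$ is constant. Therefore
$$\mathbb E[\Sigma R_k(\varphi_k\psi_k-\bar\varphi_k\bar\psi_k)]\le2\|M-M^*\|_1\le8\delta .$$
Also $\mathbb E[\Sigma R_k\varphi_k^0\psi_k^0]=0$, because $R_k$ has mean zero on each block. It follows that
$$\eta_k\le\mathbb E\big[|R_k|(|\Delta_k|+|\Delta_k'|)\big]+8\delta .\tag{7}$$

**Step 2: the total information in the splits.** Let $\pi_k(i)$ be the fraction of the $\mathcal P_k$-class of $i$ that lies in the $\mathcal P^*$-class of $i$. Let $q_k^0$ and $\bar q_k$ be the laws on $\{\pm1\}$ with means $\varphi_k^0$ and $\bar\varphi_k$. Bayes' rule gives $\pi_{k+1}/\pi_k=\bar q_k(\varphi_k)/q_k^0(\varphi_k)$. The total variation distance between these laws is $|\Delta_k|/2$, so
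$$\mathbb E\Big[\sqrt{\pi_k/\pi_{k+1}}\ \Big|\ \mathcal P_k,\mathcal P^*\Big]\le\sum_{z=\pm1}\sqrt{q_k^0(z)\bar q_k(z)}\le\sqrt{1-\Delta_k^2/4}\le e^{-\Delta_k^2/8}.$$
Thus $\sqrt{\pi_0/\pi_k}\exp(\sum_{l<k}\Delta_l^2/8)$ is a supermartingale starting at one. Its final value exceeds $1/\delta$ with probability at most $\delta$. We also have $\pi_k\le1$ and $\Pr[\pi_0<\delta/K]\le\delta$. Consequently
$$\Pr\Big[\sum_k\Delta_k^2>H\Big]\le2\delta ,\tag{8}$$
and the same holds for the $\Delta_k'$.

**Step 3: a common envelope for the residuals.** For $k\ge k_0$,
$$R_k=R_{k_0}-\mathbb E[R_{k_0}\mid\mathcal P_k,\mathcal Q_k].\tag{9}$$
The maximum of $\mathbb E[|R_{k_0}|\mid\mathcal P_k,\mathcal Q_k]$ over $k$ is at most $2$. By Doob's inequality, it exceeds $\lambda$ with probability at most $\|R_{k_0}\|_1/\lambda$. Integrating over $\lambda\in[\delta,2]$ gives
$$\mathbb E\max_{k\ge k_0}|R_k|\le\delta+\log(2e/\delta)\|R_{k_0}\|_1 .\tag{10}$$

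Sum (7) over the $T$ rounds. Outside the event in (8), $\sum|\Delta_k|\le\sqrt{TH}$. On that event, use $|R_k||\Delta_k|\le4$. Treating columns alike,
$$\sum_{k=k_0}^{k_0+T-1}\eta_k\le2\sqrt{TH}\ \mathbb E\max_{k\ge k_0}|R_k|+24T\delta .$$
Now apply (10) and $\sqrt{TH}\le T$. ∎

$$(\star)$$

The two lemmas combine to give the main theorem.

*Proof of Theorem 3.* Put $\delta=(\varepsilon/(C_1d))^9$. For $C_1$ large enough, $4\delta\le\varepsilon/32$ and $26\delta\le\zeta$, where $\zeta=c_0\varepsilon/(64\Lambda)$. Choose
$$N_0=\Big\lceil\frac{32n}{\zeta^2}\Big\rceil,\qquad T=1+\Big\lceil H\Big(\frac{32\Lambda\log(2e/\delta)}{c_0}\Big)^2\Big\rceil,\qquad T_*=T\lceil\log_2(8/\varepsilon)\rceil .$$
Both $\Lambda$ and $T_*$ are bounded by a fixed power of $r+\log(e/\varepsilon)$. If the constant in $L$ is large enough, the hypotheses give
$$(T_*+1)N_0\le N,\qquad4^{T_*}\le2^L\le n,\qquad\frac{32d^22^{T_*}}n\le\frac\varepsilon{32},\qquad4T_*e^{-n}\le\frac\varepsilon4 .$$
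There are at most $4^{T_*}$ blocks at any time, which gives the running time.

**Each round finds a good split.** Condition on the batches before round $k$. There are at most $2^{3n}$ sign triples $(\Sigma,\varphi,\psi)$. For each of them,
$$\langle\Sigma\circ\widehat R,\varphi\psi^{\mathsf T}\rangle=\big\langle\widehat Y,\ \Sigma\circ(\varphi\psi^{\mathsf T}-(\varphi\psi^{\mathsf T})_{\mathcal P_k\mathcal Q_k})\big\rangle$$
is an average of $N_0$ independent variables in $[-2,2]$, with mean $\langle\Sigma\circ R_k,\varphi\psi^{\mathsf T}\rangle$. By Hoeffding's inequality, all these averages lie within $\zeta$ of their means, except with probability $2^{3n+1}e^{-4n}\le2e^{-n}$.

Assume this holds in every round. Then $\eta_k\ge c_0\|R_k\|_{\mathcal P_k\mathcal Q_k}-2\zeta$. Write $E_k=\|R_k\|_1$. The two additive terms in Lemma 1 total at most $\varepsilon/16$, so
$$E_k\ge\varepsilon/8\quad\Longrightarrow\quad\eta_k\ge\frac{c_0E_k}{2\Lambda}-2\zeta\ge\frac{c_0E_k}{4\Lambda}.\tag{11}$$

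**The error halves within $T$ rounds.** Suppose $E_{k_0}\ge\varepsilon/4$ and $E_k\ge E_{k_0}/2$ for all $k_0\le k<k_0+T$. By (11) and Lemma 2,
$$\frac{Tc_0E_{k_0}}{8\Lambda}\le2\sqrt{TH}\log(2e/\delta)E_{k_0}+\frac{Tc_0E_{k_0}}{16\Lambda}.$$
This contradicts the choice of $T$. Since $E_0\le2$, some $k\le T_*$ has $E_k\le\varepsilon/4$. By (9), $E_{T_*}\le\varepsilon/2$.

**The last batch.** In a block of relative size $\mu$, the average of $\widehat Y$ is unbiased and has variance at most $1/(N_0\mu)$. Estimating the block averages therefore adds expected absolute error at most $\sqrt{4^{T_*}/N_0}\le\varepsilon/4$. Clipping does not increase the error. The event that some round fails contributes at most $4T_*e^{-n}\le\varepsilon/4$. ∎

### A.4 Proofs: Lipschitz links

*Proof of Theorem 4.* We use two standard regret bounds (Shalev-Shwartz, 2012). Suppose a regularizer has range $B$ and is $\sigma$-strongly convex in some norm, and the linear gains have dual norm at most $G$. Then follow-the-regularized-leader has regret at most $2G\sqrt{BN/\sigma}$. Exponential weights over $m$ experts, with gains in $[-G,G]$, has regret at most $CG\sqrt{N\log m}$.

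**Regret.** By Hadamard's inequality, $-\log\det(\mathrm{Id}+X)$ has range at most $2n\log2$ on $\mathcal K$. Put $S=\mathrm{Id}+X$. The second derivative in a symmetric direction $A$ is $\|S^{-1/2}AS^{-1/2}\|_{\rm F}^2$, and
$$|A_{ab}|\le\sqrt{S_{aa}S_{bb}}\,\|S^{-1/2}AS^{-1/2}\|_{\rm F}\le2\|S^{-1/2}AS^{-1/2}\|_{\rm F}.$$
So the regularizer is $\frac14$-strongly convex in the entrywise maximum norm. The gains have dual norm at most $2\beta\sqrt r$, and the matrix learner has regret at most $10\beta\sqrt{rnN}$. Each of its steps is a convex program, which it suffices to solve to inverse polynomial accuracy. The other learner has regret at most $C\beta\sqrt{N\log(N+2)}$.

**Comparators.** By (J), $Z_{ij}=\beta\sqrt r\,X^*_{i,n+j}$ for some $X^*\in\mathcal K$. Clip $g$ to $[-1,1]$ on $[-\beta,\beta]$, and extend it with slope one outside that interval. It then has a nondecreasing right inverse from $[-1,1]$ to $[-3\beta,3\beta]$. Let $f^*$ interpolate this inverse linearly on the grid.

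The function $f^*$ is nondecreasing with values in $[-3\beta,3\beta]$, so it lies in $\mathrm{conv}(\mathcal F)$. For $y\in[-1,1]$, the point $y'=g(f^*(y))$ lies in the same grid interval as $y$, so $|y'-y|\le2/N$. Since $g$ is nondecreasing and $1$-Lipschitz, $(g(z)-y')(z-f^*(y))\ge(g(z)-y')^2$. Hence, for $|z|\le\beta$,
$$(g(z)-y)(z-f^*(y))\ge(g(z)-y)^2-16\beta/N .\tag{12}$$

**Conclusion.** Step 2 of the algorithm ensures $(Y_t-y_t)(W_t(I_t,J_t)-f_t(y_t))\le0$ for every $Y_t\in[-1,1]$. The total gain of the two learners is thus nonpositive, and their regret bounds give
$$\sum_t(Y_t-y_t)\big(Z_{I_tJ_t}-f^*(y_t)\big)\le C\beta\sqrt{N(rn+\log N)} .$$
The matrix $P_t$ depends only on earlier observations. On taking expectations, we may therefore replace $Y_t$ by $g(Z_{I_tJ_t})$. By (12),
$$\frac1N\sum_t\mathbb E\sum_{i,j}\Pi_{ij}(P_t(i,j)-M_{ij})^2\le C\beta\sqrt{\frac{rn+\log N}N}+\frac{16\beta}N .$$
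Jensen's inequality finishes the proof. ∎

### A.5 Proofs: statistical limits

*Proof of Proposition 5.* For part 1, split the columns into $r$ groups of size at most $2n/r$. On each pair consisting of a row and a group, let $M$ equal $\pm a$, with independent uniform signs and $a=c\sqrt{r/s}$. This matrix has rank at most $r$, and we use the identity link. Changing one sign changes the law of the data by Kullback–Leibler divergence at most $Csa^2/r$, which is at most $1/2$ for small $c$. By Pinsker's inequality and the two-point bound, every entry has average absolute error at least $a/2$.

For part 2, least squares over a finite set $\mathcal N\subset[-1,1]^{n\times n}$ satisfies
$$\mathbb E\|\widehat M-M\|_2^2\le C\Big(\min_{M'\in\mathcal N}\|M'-M\|_2^2+\frac{\log(2|\mathcal N|)}N\Big).$$
This follows from Bernstein's inequality, because the excess loss is bounded and its variance is at most $16$ times its mean.

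Let $\mathcal N$ consist of the matrices of $\mathcal M(r)$ rounded down to a grid of spacing $1/s$ starting at $-1$. Each is determined by the signs of the polynomials $u_i^{\mathsf T}v_j-\tau_l$, with at most $2s+1$ thresholds $\tau_l$ chosen to avoid zeros. These are at most $3n^3$ quadratics in at most $5nr$ variables. By Warren (1968), $m$ quadratics in $V$ variables have at most $(Cm)^V$ strict sign patterns. Thus $\log|\mathcal N|\le Crn\log n$.

If $n\ge s^{Cr}$, apply Lemma 7 with $\delta=1/s$, so that $K^2\le n$. Use instead all matrices with grid values that are constant on the blocks of two partitions with at most $K$ classes each. Then $\log|\mathcal N|\le2n\log K+K^2\log(3s)\le Crn\log s$, and the squared approximation error is at most $10/s$. ∎

### A.6 Proofs: the low-degree lower bound

Call a multigraph *even* if all its degrees are even. For a bipartite multigraph $G$, let $\rho(G)$ be the rank over $\mathbb F_2$ of its biadjacency matrix.

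**Lemma 8 (A rank bound).** *A connected even bipartite multigraph with $v\ge2$ vertices and $m=v+k$ edges has $k\ge0$ and $2\rho(G)\ge v-2-2k$.*

*Proof.* All degrees are at least two, so $k\ge0$. Let there be $a$ row vertices and $b$ column vertices. Delete the column vertices of degree at least four. A vector in the left kernel is constant on the rows of each remaining component, because a column of degree two forces equal values at its neighbors.

If nothing was deleted, there is one component. Otherwise each component is joined to the deleted vertices by a positive even number of edges. The number of components is then at most half the total degree of the deleted vertices, which is at most $\sum_{\text{columns}}(\deg-2)=m-2b$. In either case $a-\rho\le1+m-2b$. Symmetrically, $b-\rho\le1+m-2a$. Adding the two inequalities proves the claim. ∎

$$(\star)$$

*Proof of Theorem 6.* **Step 1: the prior.** Let $h=2^\ell\le r$ and $K=\lceil\sqrt{s/h}\,\rceil$. Give each row and each column an independent uniform label $(a,\sigma,\epsilon)\in[K]\times\mathbb F_2^\ell\times\{\pm1\}$, with primes marking column labels. Put
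$$M_{ij}=\tfrac12\,\epsilon_i\epsilon_j'(-1)^{\sigma_i\cdot\sigma_j'}\,1\{a_i=a_j'\}.$$
Take unit vectors $w_1,\dots,w_K\in\mathbb R^q$ with $|w_a^{\mathsf T}w_b|\le\mu<1$ for $a\ne b$. Then $M=g(Z)$, where
$$Z_{ij}=\epsilon_i\epsilon_j'(-1)^{\sigma_i\cdot\sigma_j'}\,w_{a_i}^{\mathsf T}w_{a_j'},\qquad g(z)=\frac{\operatorname{sign}(z)(|z|-\mu)_+}{2(1-\mu)} .$$
The matrix $Z$ has rank at most $hq$. With $q=2$, suitable vectors exist for some $\mu<1$. With $q=\lceil C\log s\rceil$, normalized random sign vectors give $\mu=1/2$, and then $g$ is $1$-Lipschitz. In each case let $h$ be the largest power of two not exceeding $r/q$.

We show that the Bayes risk for each entry is at least $1/(8K)\ge\sqrt{h/s}/16$. This implies both claims, since $h>r/(2q)$. By symmetry it suffices to consider $x=M_{11}$, for which $\mathbb Ex^2=1/(4K)$.

**Step 2: reduction to cumulants.** Condition on the positions, and write $M_t=M_{I_tJ_t}$. Generate $Y_t$ using a fair coin $b_t\in\{0,1\}$ and a uniform sign $\xi_t$. If $b_t=1$, set $Y_t=\xi_t$. Otherwise let $Y_t$ be a sign with mean $2M_t$. The variables $W_t=2b_t\xi_t$ are independent of each other and of $M$, and
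$$\mathbb EW_t=0,\qquad\mathbb EW_t^2=2,\qquad\mathbb E[W_tY_t\mid M]=1 .$$

For $A\subset[N]$, write $Y^A=\prod_{t\in A}Y_t$, and define $W^A$ and $M^A$ likewise. Let $\kappa_A$ be the joint cumulant of $x$ and $(M_t)_{t\in A}$, and put $U=\sum_{|A|\le D}\kappa_AW^A$. For $|A|\le D$, the moment–cumulant relation gives
$$\mathbb E[Y^AU]=\sum_{B\subset A}\kappa_B\,\mathbb EM^{A\setminus B}=\mathbb E[xM^A]=\mathbb E[xY^A].$$
Every polynomial $f$ of degree at most $D$ therefore has $\mathbb E[fx]=\mathbb E[fU]$. It follows that
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb EU^2=\frac1{4K}-\sum_{|A|\le D}2^{|A|}\kappa_A^2 .\tag{13}$$

**Step 3: size of a cumulant.** Let $G_A$ be the bipartite multigraph formed by the marked edge $(1,1)$ and the edges $(I_t,J_t)$, $t\in A$. If $G_A$ is disconnected, then $\kappa_A=0$ by independence. If it has a vertex of odd degree, then $\kappa_A=0$, as flipping that vertex's sign shows. So assume that $G_A$ is connected and even, with $v$ vertices and $m=|A|+1=v+k$ edges.

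The expected product of the entries of $M$ over a sub-multigraph $G'$ vanishes unless $G'$ is even. If it is even, with $m'$ edges, $v'$ vertices and $c'$ components, the expectation is
$$2^{-m'}K^{-(v'-c')}h^{-\rho(G')}.$$
Both $v'-c'$ and $\rho$ are subadditive over partitions of the edge set. In the formula expressing $\kappa_A$ through moments, each product of moments is therefore at most $2^{-m}K^{-(v-1)}h^{-\rho(G_A)}$. A partition into $j$ parts has a coefficient of modulus $(j-1)!$.

Only partitions into even subgraphs contribute. These keep together the two edges at any vertex of degree two. If $k=0$, only the trivial partition remains. If $k\ge1$, the edges fall into paths whose endpoints have degree at least four and whose interior vertices have degree two. The number of these paths is
$$\tfrac12\sum_{\deg\ge4}\deg\le\sum(\deg-2)=2k .$$
The sum of the moduli of the coefficients is then at most the number of ordered partitions of $2k$ objects, which is at most $(2k)^{2k}$. By Lemma 8 and $k\le D+1$,
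$$\kappa_A^2\le(2(D+1))^{4k}\,4^{-m}K^{-2(v-1)}h^{-(v-2)+2k}.\tag{14}$$

**Step 4: counting.** The multigraph $G_A$ has an Euler tour that starts along the marked edge. Among the other $m-2$ vertex positions of the tour, $v-2$ are first visits and $k$ are repeat visits. There are at most $n^{v-2}(D+1)^{2k}$ such vertex sequences. For each, the expected number of tuples of distinct observations supplying its $m-1$ unmarked edges is at most $p^{m-1}$, where $p=N/n^2=s/n$.

Averaging over the positions and using (14),
$$\mathbb E\sum_{|A|\le D}2^{|A|}\kappa_A^2\le\frac p{8K^2}\sum_{v\ge2}\Big(\frac s{2K^2h}\Big)^{v-2}\sum_{k\ge0}\big(8ph^2(D+1)^6\big)^k .$$
Both ratios are at most $1/2$, by the choice of $K$ and the hypothesis on $D$. The right side is thus at most $p/(2K^2)\le1/(8K)$. By (13), the Bayes risk is at least $1/(8K)$. ∎

## References

- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
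- A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- H. Buhrman, N. Vereshchagin and R. de Wolf. On computation and communication with small bias. *CCC*, 2007.
- T. T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. *JMLR*, 2013.
- E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- J. Cape, X. Yu and J. Z. Liao. Robust spectral clustering with rank statistics. arXiv:2408.10136, 2024.
- S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.
- P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.
- M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. *Inf. Inference*, 2014.
- I. Diakonikolas, D. Kane and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.
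- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- R. Ganti, L. Balzano and R. Willett. Matrix completion under monotonic single index models. *NeurIPS*, 2015.
- A. Gollakota, P. Gopalan, A. Klivans and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. *NeurIPS*, 2023.
- D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.
- A. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *COLT*, 2009.
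- R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.
- C. Lee, L. Li, H. H. Zhang and M. Wang. Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783, 2021.
- C. Lienkaemper. Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365, 2023.
- N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.
- Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 2024.
- P. Okoroafor, R. Kleinberg and M. P. Kim. Near-optimal algorithms for omniprediction. *FOCS*, 2025.
- T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2012.
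- A. Sherstov. Halfspace matrices. *Comput. Complexity*, 2008.
- Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.
- N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*, 2004.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- J. Xu. Rates of convergence of spectral methods for graphon estimation. *ICML*, 2018.
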